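\documentclass{article}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\hfill$\Box$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Unimodal Bandits without Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits whose arms form a space of arbitrary, possibly infinite, dimension, and whose expected reward is unimodal along every line. We assume neither smoothness nor any low-dimensional structure. Fix a multivariate Cauchy or Student prior on the arms, and suppose that the $s$-optimal arms have prior mass of order $s^\beta$. Without unimodality, the best possible regret is of order $T^{\beta/(\beta+1)}$ when $\beta>1$. We show that with unimodality it is at most $\sqrt T$ times a polynomial in $\beta$ and $\log T$, with no dependence on the dimension. The algorithm, Stochastic Section Search, does not know $\beta$. For a general unimodal reward, its regret is polynomial in a flatness index determined by the distribution of the reward of a random arm, and a polynomial dependence on this index is necessary. The choice of prior is essential. Under a Gaussian prior, rewards with flatness index $\kappa$ can force regret $T^{1-O(1/\kappa)}$ in dimension $\exp(O(\log^2T))$, even without noise.
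\end{abstract}

\section{Introduction}

Combes and Prouti\`ere \cite{cp} showed that, on an interval of arms, unimodality can replace the knowledge of smoothness. If the expected reward falls like $|x-x^\star|^\xi$ around its peak, their algorithm has regret $O(\sqrt{T\log T})$ for every $\xi>0$, without knowing $\xi$. They left the extension to higher dimensions open. There, unimodality along every line means that the superlevel sets of the reward are convex.

Smoothness and dimension have something in common. For a peak of exponent $\xi$ in dimension $d$, the $s$-optimal arms have volume of order $s^{d/\xi}$. Judged by the reward of a random arm, a cone in dimension $d$ looks just like a cusp of exponent $1/d$ on the line. This suggests asking whether the dimension matters at all, once the distribution of the reward of a random arm is given.

We prove that it does not, up to polynomial factors, when the random arm follows a multivariate Cauchy or Student law. Let $V(s)$ be the probability that this arm is $s$-optimal. The \emph{flatness index} $\kappa$ is the least integer such that decreasing $s$ by a fraction $1/\kappa$ never divides $V(s)$ by more than $\kappa$. It is $O(1+\beta)$ when $V(s)\asymp s^\beta$. Our algorithm, Stochastic Section Search (SSS), satisfies
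\[
R(T)\le C(\kappa\log T)^{c}\sqrt T
\]
under any Cauchy prior on any separable Banach space, where $C$ and $c$ are universal constants (Theorem~\ref{th:main}). It does not know $\kappa$. The reward may be discontinuous, may have plateaus, and may depend on all coordinates. Conversely, a factor $\sqrt\kappa$ is necessary for every given distribution of rewards (Theorem~\ref{th:flat}).

One might expect the same result for Gaussian priors. It is false (Theorem~\ref{th:gauss}). A Gaussian vector lies in a thin shell, and nested convex sets can hide a recursive search problem in that shell. The regret can then be $T^{1-O(1/\kappa)}$, which is the kind of rate one obtains with no structure at all. A Student vector is a Gaussian vector multiplied by one random scalar, and this scalar separates the two behaviours.

SSS rests on two facts. First, a random section of the arm space, of dimension polynomial in $\kappa\log T$, reproduces the prior masses of all relevant superlevel sets. Second, one can climb through these sets with noisy tests. The obstacle to the latter, identified in \cite{cp} for golden section search \cite{kiefer}, is that two arms may be tied, and then a sequential test cannot order them. We never compare two arms. We compare one arm with a randomly placed threshold, and we show that near ties are unlikely even though the arms are chosen adaptively.

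\textbf{Related work.} Unimodal bandits on an interval are studied in \cite{yu,cp}. In fixed dimension, tree-based methods reach $\tilde O(\sqrt T)$ regret near polynomial peaks \cite{hoo,bull}, with constants exponential in $d$. For concave rewards, polynomial dependence on $d$ goes back to \cite{agarwal}. The bound $\tilde O(d^{3/2}\sqrt T)$ holds for stochastic \cite{fokkema} and adversarial \cite{bakhtiari} rewards, and a factor $d^{4/3}$ is necessary in the worst case \cite{rajaraman}. These results are much sharper than ours when the reward is concave and all $d$ directions matter. They say nothing when $d$ is large compared with $T$.

The assumption $V(s)\asymp s^\beta$ is the standard one for bandits with infinitely many unstructured arms \cite{berry,wam}. The optimal regret in that model is $T^{\beta/(\beta+1)}$, up to logarithms, for $\beta>1$. Random subspaces have been used to optimize functions of a few hidden linear features \cite{rembo}. Cartis et al.\ \cite{cartis} bound the probability that such a subspace meets the near-optimal set of a Lipschitz function. For us, meeting that set is not enough, since it could be a needle in a plateau of the section. We need the masses of the level sets to be preserved. We prove this by hypercontractivity, an idea taken from the sampling theorem of Klartag and Regev \cite{kr}.

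Sampling from successive superlevel sets is the principle of pure adaptive search \cite{pas} and nested sampling \cite{skilling}. An idealized noisy version is analysed in \cite{linz}, and random walks are used for optimization in \cite{bv,belloni}. We use the mixing bound of Lov\'asz and Vempala \cite{lv} and Neal's shrinkage procedure \cite{neal}. Random thresholds are a standard device in replicable learning \cite{ilps}, and our rule for combining copies of an algorithm is a simple relative of that of \cite{cdp}. The Gaussian lower bound uses random polytopes of the type introduced by Nazarov \cite{nazarov}. We know of no earlier dimension-free $\tilde O(\sqrt T)$ bound for unimodal rewards under an assumption on $V$ alone.

\section{Problem Formulation and Notation}

The set of arms is a separable Banach space $\XX$, for example $\RR^d$. The expected reward is a Borel function $\mu:\XX\to[0,1]$. It is \emph{unimodal} if $\{\mu\ge t\}$ is convex for every $t$. A convex constraint can be represented by setting $\mu=0$ outside the feasible set. Let $\mu^\star=\sup\mu$.

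In round $n$, a possibly randomized algorithm selects an arm $x(n)$. It observes a reward $X_n\in[0,1]$, whose conditional law given the past depends only on $x(n)$ and has mean $\mu(x(n))$. The horizon $T$ is known, and the regret is
\[
R(T)=T\mu^\star-\sum_{n=1}^T\EE[\mu(x(n))].
\]
Recommending a uniformly chosen past arm gives optimization error $R(T)/T$, so we only discuss regret.

Let $G$ be a nonzero centred Gaussian vector in $\XX$ that the algorithm can sample. For an integer $q\ge1$, the \emph{Student prior} $\nu_q$ is the law of $G/S$, where $S>0$ is independent of $G$ and $qS^2$ is chi-squared with $q$ degrees of freedom. Thus $\nu_1$ is a Cauchy prior. We write $\nu_\infty$ for the law of $G$. The prior is only a way to measure sets of arms; the function $\mu$ is fixed. Given the prior, define
\[
V(s)=\nu_q\{x:\mu(x)\ge\mu^\star-s\},\qquad s\ge0 .
\]

\begin{definition}
For $\epsilon\in(0,1]$, the flatness index $\kappa_\mu(\epsilon)$ is the least integer $\kappa\ge2$ such that
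\begin{equation}\label{eq:flat}
V(s)\le\kappa\,V\big((1-1/\kappa)s\big)\qquad\text{for all }s\in[\epsilon,1],
\end{equation}
and is infinite if there is none. We set $\kappa_\mu=\sup_\epsilon\kappa_\mu(\epsilon)$.
\end{definition}

Condition \eqref{eq:flat} becomes weaker as $\kappa$ grows, and $\kappa_\mu(\epsilon)$ is finite whenever $V(\epsilon/2)>0$. A large index means that, on some superlevel set, the reward is nearly constant outside a small fraction of the set.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and for the length of a segment, $\vol$ for Lebesgue measure, and $\bar\Phi$ for the standard Gaussian tail function. Logarithms are natural. The letters $C,c$ denote positive universal constants whose values may change from line to line.

\section{The Stochastic Section Search Algorithm}

SSS runs several independent copies of a subroutine, Level Raising (LR$_A$). Each copy draws its own finite-dimensional section of $\XX$ and searches within it. The integer $A$ fixes both the dimension of the search and the effort spent on it. The right value of $A$ is unknown, so Algorithm~\ref{alg} shares the rounds among copies with different values. Here $q$ is finite. If $T<4q$, the algorithm plays arbitrarily.

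\begin{algorithm}[ht]
\caption{Stochastic Section Search}\label{alg}
\begin{algorithmic}
\STATE For each power of two $A\in[2q,T]$, create $\lceil\log_2T\rceil$ independent copies of LR$_A$.
\STATE For each copy $i$, let $n_i$ be its number of plays and $r_i$ its total reward, both initially $0$.
\FOR{each of the $T$ rounds}
\STATE Select a copy maximizing the index $(r_i+\sqrt T)/n_i$, which is $+\infty$ if $n_i=0$.
\STATE Play the next arm of that copy, give it the reward, and update $n_i$ and $r_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Random Sections}

Let $m=A-q+1$. Draw independent copies $G_1,\dots,G_m$ of $G$, and an independent standard Gaussian vector $g\in\RR^m$. Define
\[
D=\big\{(w,z)\in\RR^m\times\RR^{q-1}:\ |w|\le1,\ \ip wg>0,\ z\in[0,\ip wg]^{q-1}\big\},
\qquad
\Psi(w,z)=\frac{\sqrt q\,\sum_{i}w_iG_i}{\ip wg}.
\]
The set $D\subset\RR^A$ is bounded and convex, with nonempty interior. For $q=1$ it is a half-ball. The map $\Psi:D\to\XX$ sends a convex combination of two points to a convex combination of their images. Hence $f=\mu\circ\Psi$ is unimodal on $D$. To play $y\in D$ means to play $\Psi(y)$.

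\subsection{\texorpdfstring{LR$_A$}{LR}: Raising the Level with Sequential Tests}

\textbf{Threshold tests.} Let $L=2\log T$. To \emph{test $y$ at level $t$}, play $y$ until the number $n$ of samples and their mean $\hat\mu$ satisfy $|\hat\mu-t|\ge\sqrt{L/n}$. The point \emph{passes} if $\hat\mu>t$. The \emph{margin} of the test is $|f(y)-t|$.

\medskip\noindent
\textbf{Chord steps.} A \emph{chord step} from $y$, in direction $v$ and at level $t$, starts with the segment $J=(y+\RR v)\cap D$. Draw $y'$ uniformly from $J$ and test it at level $t$. If it passes, move to $y'$. Otherwise delete the part of $J$ that lies beyond $y'$ as seen from $y$, and draw again.

\medskip\noindent
\textbf{Phases.} A phase starts with a level $\theta$, a list of $A^2$ points called \emph{scouts}, and a list of $A^{12}$ points called the \emph{reserve}. Initially $\theta=0$, and all these points are independent and uniform in $D$.
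\begin{itemize}
\item[(i)] Draw $U$ uniformly from $[1,2]$. For $i=1,2,\dots$, test all scouts at level $t_i=\theta+2^{-i}U$. Let $t$ be the first of these levels at which some scout passes.
\item[(ii)] Test the reserve at level $t$. Let $Y_0,\dots,Y_{2A^6}$ be the first $2A^6+1$ points that pass, and set
\[
\hat\Sigma=\frac1{2A^6}\sum_{l=1}^{A^6}(Y_{2l}-Y_{2l-1})(Y_{2l}-Y_{2l-1})^\top .
\]
\item[(iii)] Run $A^2+A^{12}$ independent walks from $Y_0$. Each makes $A^6$ chord steps at level $t$, in independent $N(0,\hat\Sigma)$ directions. The endpoints are the new scouts and reserve, and $t$ is the new value of $\theta$.
\end{itemize}
The subroutine \emph{halts} after $A^{24}$ tests in total. It also halts if too few points pass in (ii), or if $\hat\Sigma$ is singular. From then on it always plays the point that has passed the highest level, or an arbitrary point if none has passed.

SSS accesses $\XX$ only by drawing copies of $G$ and forming linear combinations. The number of these operations, and of scalar operations, is polynomial in $T$.

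\section{Performance Analysis of Stochastic Section Search}

We first analyse the random section and the subroutine separately, and then state the regret bounds. All proofs are in the appendix.

\subsection{Accuracy of the Section and Length of \texorpdfstring{LR$_A$}{LR}}

Volumes in $D$ reproduce prior masses in $\XX$, even very small ones. This requires no convexity.

\begin{theorem}\label{th:section}
There is a deterministic number $c_{A,q}>0$ such that, for every Borel set $K\subset\XX$ with $\nu_q(K)>0$, the variable $Z(K)=c_{A,q}\vol\Psi^{-1}(K)$ satisfies
\[
\PP\left[\left|\frac{Z(K)}{\nu_q(K)}-1\right|>\frac12\right]\le\frac{64\,\big(2q^2+\log(1/\nu_q(K))\big)}{\sqrt m}.
\]
\end{theorem}

Now fix the section, and let $W(t)=\vol\{f\ge t\}/\vol D$. The \emph{ideal run} of LR$_A$ is the run in which $y$ passes at level $t$ exactly when $f(y)\ge t$. The next theorem says that this run climbs quickly and never meets a near tie.

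\begin{theorem}\label{th:lr}
Let $\epsilon\ge e^{-A}$, and suppose that
\begin{equation}\label{eq:H}
W\big(t+(\mu^\star-t)/A\big)\ge W(t)/A\qquad\text{for }0\le t\le\mu^\star-\epsilon .
\end{equation}
With probability at least $1-C/A$, the ideal run has both of the following properties.\\
(i) Before halting, it starts a phase with $\theta\ge\mu^\star-\epsilon$.\\
(ii) In every earlier phase, all tests have margin at least $A^{-30}(\mu^\star-\theta)$, where $\theta$ is the level at the start of that phase.
\end{theorem}

\subsection{Regret Upper Bounds}

\begin{theorem}\label{th:main}
There are universal constants $C,c$ with the following property. For every $\XX$ and $G$, every integer $q\ge1$, every unimodal $\mu$, every $T\ge3$ and every $\epsilon\in(0,1]$, the regret of SSS satisfies
\[
R(T)\le3T\epsilon+C\big(q\,\kappa_\mu(\epsilon)\log T\big)^{c}\sqrt T .
\]
In particular, $R(T)\le C(q\,\kappa_\mu\log T)^c\sqrt T$.
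\end{theorem}

\begin{remark}
To keep the proof short, all parameters of LR$_A$ are powers of one integer. The resulting exponent is very large ($c=505$). The theorem concerns orders of growth, and we make no claim of practical efficiency.
\end{remark}

\begin{corollary}\label{cor:power}
If $\mu$ is unimodal and $C_1s^\beta\le V(s)\le C_2s^\beta$ for all $s\in(0,1]$, then
\[
R(T)\le C\big(q\,(\beta+C_2/C_1)\log T\big)^c\sqrt T .
\]
\end{corollary}

Indeed, $(1-1/\kappa)^{-\beta}\le e^{2\beta/\kappa}$ for $\kappa\ge2$, so \eqref{eq:flat} holds with $\kappa=\lceil2\beta+3C_2/C_1\rceil$.

On the line, the Cauchy distribution function identifies $\nu_1$ with the uniform law on $(0,1)$ and preserves unimodality. The power-like peaks of \cite{cp} are therefore covered, with $\beta=1/\xi$, although our logarithmic factor is worse. For a nondegenerate peak of exponent $\xi$ in $\RR^d$ we have $\beta=d/\xi$. Dimension and smoothness thus affect the bound only through $V$.

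The direct analogue of a power-like peak is a power of a convex function. For such rewards a single lower bound on prior mass suffices, and the mass can be measured with the Gaussian law.

\begin{corollary}\label{cor:convex}
Let $\mu=(\mu^\star-\ell^{\,\xi})_+$, where $\xi\in(0,1]$ and $\ell:\XX\to[0,\infty]$ is convex and Borel, with $\inf\ell=0$. Suppose that $\PP[\mu(G)>0]\ge1/2$, and let $H(\epsilon)=1-\log\PP[\mu(G)\ge\mu^\star-\epsilon]$. Then SSS with $q=1$ satisfies, for every $\epsilon>0$ and $T\ge3$,
\[
R(T)\le6T\epsilon+C\big(\xi^{-1}H(\epsilon)\log T\big)^c\sqrt T .
\]
\end{corollary}

Exponents $\xi>1$ are also covered, since $\ell^\xi$ is then convex. Random search needs about $e^{H(\epsilon)}$ draws of $G$ to find an $\epsilon$-optimal arm, whereas the cost here is polynomial in $H(\epsilon)$.

For example, let $G$ be standard in $\RR^d$ and $\mu^\star=1$. Suppose that $\ell(x)\le|B(x-x^\star)|$, where $|x^\star|\le1$ and the $i$-th singular value of the unknown matrix $B$ is at most $2^{-i-1}$. Markov's inequality gives $\PP[\mu(G)>0]\ge1/2$. Confining the first $O_\xi(\log(1/\epsilon))$ singular coordinates of $G$ to short intervals gives $H(\epsilon)=O_\xi(\log^2(1/\epsilon))$. The regret is therefore $\tilde O(\sqrt T)$ uniformly in $d$, although $B$ may have full rank.

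\section{Fundamental Performance Limits}

A large flatness index makes the problem hard, whatever the rest of $V$ looks like.

\begin{theorem}\label{th:flat}
Consider Bernoulli rewards. Let $\mu$ take values in $[1/4,3/4]$, with $V(s)>0$ for all $s>0$. Let $\kappa$ be an integer with $64\le\kappa<\kappa_\mu$. There is a horizon $T\ge1$ at which every algorithm has
\[
R(T)\ge\sqrt{\kappa T}/46
\]
for some unimodal function with the same $\mu^\star$ and the same $V$ as $\mu$.
\end{theorem}

Thus the cost of a given distribution of rewards lies between $\sqrt{\kappa_\mu}$ and a polynomial in $\kappa_\mu$, up to logarithms, in every space of arms. The next theorem shows that this description fails for Gaussian priors.

\begin{theorem}\label{th:gauss}
There is a universal constant $C$ with the following property. Let $T,\kappa\ge C$ be integers, and let $G$ be standard Gaussian in $\RR^d$. Suppose that $\min(d,q)\ge\exp(C\log^2T)$, where $q=\infty$ is allowed. For every algorithm there is a unimodal $\mu$, with $\kappa_\mu\le\kappa$ under $\nu_q$, such that
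\[
R(T)\ge\tfrac12\,T^{1-C/\kappa},
\]
even when the rewards are noiseless.
\end{theorem}

Take $\kappa$ to be a large constant, and $\log T$ of order $\sqrt{\log d}$. It follows that any version of Theorem~\ref{th:main} for Gaussian priors must contain a factor of at least $\exp(c\sqrt{\log d})$. This exceeds every power of $\log d$. For the same reason, the dependence on $q$ in Theorem~\ref{th:main} cannot be made polylogarithmic.

\section{Conclusion}

Under a Student prior, the distribution of the reward of a random arm determines the difficulty of a unimodal bandit problem up to polynomial factors. Neither smoothness nor dimension plays any further role. Under a Gaussian prior the dimension does play a role. Two quantitative questions remain open: the optimal power of the flatness index, and whether the Gaussian lower bound can be raised to a power of $d$.

\appendix
\section{Proofs}

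The published results that we use, and a lemma on chord steps, are stated in Section~\ref{sec:tech}.

\subsection{Proof of Theorem \ref{th:section}}

Let $g_0$ be a standard Gaussian variable independent of $G$. On $\RR\times\XX$ define
\[
F(a,x)=\frac{a^{q-1}\,\mathbf 1\{a>0,\ \sqrt q\,x/a\in K\}}{\EE[g_0^{q-1}\mathbf 1\{g_0>0\}]} .
\]
Norms of $F$ are taken under the law of $(g_0,G)$. The weight $a^{q-1}$ turns the law of $g_0$ into the chi law with $q$ degrees of freedom, so $\|F\|_1=\nu_q(K)$. Since $\EE|g_0|^{2q-2}\le q^q$ and $\EE|g_0|^{q-1}\ge\PP[|g_0|\ge1]\ge0.31$, we have $\|F\|_2^2\le21q^q$. Therefore
\[
\log(\|F\|_2/\|F\|_1)\le h:=2q^2+\log(1/\nu_q(K)).
\]

Write $\Gamma w=(\ip wg,\sum_iw_iG_i)$, and let $\sigma$ be the uniform law on the unit sphere of $\RR^m$. The map $\Psi$ depends only on the direction of $w$. Integrating over $z$ and over $|w|$ gives, for a suitable $c_{A,q}$,
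\[
Z(K)=\int F(\Gamma w)\,\sigma(dw).
\]
For a unit vector $w$, the vector $\Gamma w$ has the law of $(g_0,G)$. Hence $\EE Z(K)=\nu_q(K)$.

For unit vectors $w,w'$, the pair $(\Gamma w,\Gamma w')$ is $\rho$-correlated with $\rho=\ip w{w'}$. Theorem~\ref{th:gaussfacts}(i) and H\"older's inequality give
\[
\EE[F(\Gamma w)F(\Gamma w')]\le\|F\|_{1+|\rho|}^2\le\|F\|_1^2\left(\frac{\|F\|_2}{\|F\|_1}\right)^{4|\rho|/(1+|\rho|)}\le\nu_q(K)^2e^{4h|\rho|}.
\]
Now draw $w,w'$ independently from $\sigma$. The variable $\rho$ is symmetric, and its even moments are at most those of $N(0,1/m)$. We may assume $16h^2\le m$, since otherwise the claim is trivial. By $e^x-1\le xe^x$ and Cauchy--Schwarz,
\[
\frac{\operatorname{Var}Z(K)}{\nu_q(K)^2}\le\EE e^{4h|\rho|}-1\le4h\,(\EE\rho^2)^{1/2}(\EE e^{8h|\rho|})^{1/2}\le\frac{4h}{\sqrt m}\sqrt2\,e^{16h^2/m}\le\frac{16h}{\sqrt m}.
\]
Chebyshev's inequality finishes the proof. \ep

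\subsection{Proof of Theorem \ref{th:lr}}

We may assume that $A$ exceeds a universal constant and that $\mu^\star>\epsilon$. We ignore the limit of $A^{24}$ tests, and check at the end that it is not reached. Write $K_t=\{f\ge t\}$. Applying \eqref{eq:H} at most $A^2$ times, starting from $W(0)=1$, gives
\begin{equation}\label{eq:small}
W(\theta)\ge A^{-A^2}\qquad\text{for }0\le\theta\le\mu^\star-\epsilon .
\end{equation}

Consider one phase with $\Delta=\mu^\star-\theta>\epsilon$. Suppose that its scouts and reserve are independent and uniform in $K_\theta$. In the following steps we exclude events of total probability $O(A^{-3})$.

\medskip\noindent\underline{(a) Near ties.}
Let $i^\star$ be the least integer with $2^{1-i^\star}\le\Delta/A$. Then $2^{-i^\star}>\Delta/(4A)$ and $1\le i^\star\le2A$. Set $u=A^{-30}\Delta$ and
\[
B=\bigcup_{i=1}^{i^\star}\big(K_{t_i-u}\setminus K_{t_i+u}\big)\subset K_\theta .
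\]
Each $t_i$ is uniform on an interval of length $2^{-i}$. A fixed point therefore lies in $B$ with probability at most $\sum_{i\le i^\star}2u2^i\le16A^{-29}$. By Markov's inequality, except with probability $16A^{-3}$,
\begin{equation}\label{eq:band}
\vol B\le A^{-26}\vol K_\theta .
\end{equation}
Moreover, except with probability $32A^{-17}$, no scout or reserve point lies in $B$.

\medskip\noindent\underline{(b) The new level.}
Since $t_{i^\star}\le\theta+\Delta/A$, \eqref{eq:H} gives $W(t_{i^\star})\ge W(\theta)/A$. Except with probability $e^{-A}$, some scout lies in $K_{t_{i^\star}}$. In that case $t=t_i$ for some $i\le i^\star$, and
\begin{equation}\label{eq:progress}
\mu^\star-t\le(1-1/(4A))\,\Delta .
\end{equation}
Given $U$, consider the sets $K_{t_i}$ with $i\le i^\star$ and $W(t_i)<A^{-5}W(\theta)$. They are nested, so their union contains a scout with probability at most $A^{-3}$. Outside this event,
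\begin{equation}\label{eq:ratio}
W(t)\ge A^{-5}W(\theta).
\end{equation}

\noindent\underline{(c) The covariance.}
Given $U$ and the scouts, the number of reserve points that pass is binomial with mean at least $A^7$. By Chebyshev's inequality it exceeds $2A^6$, except with probability $4A^{-7}$.

Let $\mathcal G$ be generated by $U$, the scouts, and the indices of the reserve points that pass. Given $\mathcal G$, the points $Y_l$ are independent and uniform in $K_t$. Steps (ii) and (iii) commute with affine maps, so we use coordinates in which this uniform law is centred with identity covariance. By Theorem~\ref{th:convexfacts}(i), the vector $\zeta=(Y_2-Y_1)/\sqrt2$ satisfies $|\zeta|^2\le8A^2$. Since $\EE|\zeta|^2=A$, we get $\EE|\zeta|^4\le8A^3$. Hence $\EE\|\hat\Sigma-I\|_F^2\le8A^{-3}$, and $\|\hat\Sigma-I\|\le1/2$ except with probability $32A^{-3}$.

\medskip\noindent\underline{(d) The endpoints.}
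With probability $(1-A^{-4})^A\ge1-A^{-3}$, the point $Y_0$ lies in $(1-A^{-4})K_t$. Apply the map $\hat\Sigma^{-1/2}$. The image of $K_t$ contains a ball of radius $1/2$ and lies in a ball of radius $2A$. The image of $Y_0$ is at distance at least $A^{-4}/2$ from its boundary. By Lemma~\ref{lem:chord}(i), the walks become standard hit-and-run walks.

By Theorem~\ref{th:convexfacts}(ii), $O(A^5\log A)\le A^6$ steps suffice for total variation error $A^{-16}$. Thus, given everything before step (iii), the joint law of the endpoints is within $2A^{-4}$ of that of independent uniform points in $K_t$.

\medskip\noindent\underline{(e) The tests made by the walks.}
Here we condition on $\mathcal G$ and $\hat\Sigma$, but not on $Y_0$. Inequalities \eqref{eq:band} and \eqref{eq:ratio} are $\mathcal G$-measurable, and we work where they hold. The point $Y_0$ is uniform in $K_t$, so every chord step starts from a uniform point of $K_t$.

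By Lemma~\ref{lem:chord}(ii), a given step makes a test of margin less than $u$ with probability at most $\vol B/\vol K_t\le A^{-21}$. By Lemma~\ref{lem:chord}(iii), \eqref{eq:small} and \eqref{eq:ratio}, it makes more than $A^3$ tests with probability at most $(3/4)^{A^3-1}A^{A^2+5}\le A^{-21}$. There are at most $2A^{18}$ steps, so these events have total probability at most $4A^{-3}$.

\medskip\noindent\underline{(f) Successive phases.}
Call a phase \emph{regular} if it is completed with at most $3A^{21}$ tests, all of margin at least $A^{-30}\Delta$, and satisfies \eqref{eq:progress}. By a union bound over (a)--(e), a phase started from independent uniform points is regular except with probability $CA^{-3}$.

Consider a run started at a level $\theta<\mu^\star-\epsilon$ with independent uniform points of $K_\theta$. Let $p_j$ be the supremum over $\theta$ of the probability that one of its first $j$ phases starts below $\mu^\star-\epsilon$ and is not regular. The future of a run depends only on its current level, its current points and fresh randomness. Hence (d) gives $p_j\le CA^{-3}+p_{j-1}$, and $p_{4A^2}\le C/A$.

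Finally, $(1-1/(4A))^{4A^2}\le e^{-A}\le\epsilon$. So at most $4A^2$ regular phases are needed to reach the level $\mu^\star-\epsilon$. They use at most $12A^{23}<A^{24}$ tests. \ep

\subsection{Proof of Theorem \ref{th:main}}

Let $\kappa=\kappa_\mu(\epsilon)$, which we may assume finite, and let $\Lambda=q\kappa\log T$. Let $A$ be the least power of two above $A_0\Lambda^6$, where $A_0\ge2^{27}$ is a large universal constant. Replace $\epsilon$ by $\max(\epsilon,17A^{84}L/\sqrt T)$. This preserves \eqref{eq:flat} and increases $3T\epsilon$ by at most $C\Lambda^{505}\sqrt T$. If now $\epsilon\ge\mu^\star$, the bound is trivial. Otherwise $2q\le A\le T$ and $\epsilon\ge1/T\ge e^{-A}$.

\medskip\noindent\underline{The section satisfies \eqref{eq:H}.}
Let $s_j=(1-1/(2\kappa))^j$, and let $j_0\le2\Lambda$ be the last index with $s_{j_0}\ge\epsilon$. Since $s_{j+2}\ge(1-1/\kappa)s_j$, we have
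\[
V(s_{j+2})\ge V(s_j)/\kappa\qquad(j\le j_0).
\]
As $V(s_0)=1$, it follows that $V(s_j)\ge\kappa^{-j}$ for $j\le j_0+2$.

Write $Z(s)$ for $Z(\{\mu\ge\mu^\star-s\})$. Apply Theorem~\ref{th:section} at $s_0,\dots,s_{j_0+2}$. There are at most $4\Lambda$ such values, and $2q^2+\log(1/V(s_j))\le4\Lambda^2$ for each. Since $m\ge A/2$, all the ratios $Z(s_j)/V(s_j)$ lie in $[1/2,3/2]$, except with probability $2^{10}\Lambda^3/\sqrt m\le1/8$.

On this event, take $s\in[\epsilon,1]$, and choose $j\le j_0$ with $s_{j+1}<s\le s_j$. Then
\[
Z\big((1-1/A)s\big)\ge Z(s_{j+2})\ge\frac{V(s_j)}{2\kappa}\ge\frac{Z(s_j)}{3\kappa}\ge\frac{Z(s)}A .
\]
Since $W(t)$ is proportional to $Z(\mu^\star-t)$, this is \eqref{eq:H}.

\medskip\noindent\underline{One copy.}
Run a copy of LR$_A$ alone for $T$ rounds. By the Azuma--Hoeffding inequality and a union bound, except with probability $2T^{-2}$,
\begin{equation}\label{eq:conc}
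\Big|\sum_{n_1<n\le n_2}\big(X_n-\mu(x(n))\big)\Big|<\sqrt{L(n_2-n_1)}\qquad\text{for all }0\le n_1<n_2\le T .
\end{equation}
On this event every completed test is correct, so the copy follows its ideal run. All levels are at most $2$, and a test with margin $u>0$ lasts $n\le\lceil4L/u^2\rceil\le8L/u^2$ rounds.

With probability at least $1-1/8-C/A-2T^{-2}\ge1/2$, both \eqref{eq:conc} and the conclusions of Theorem~\ref{th:lr} hold. Assume this, and consider the first $n$ rounds of a test with margin $u$. Let $\Delta=\mu^\star-\theta$ in its phase. The level tested is at least $\theta$, so the arm played has gap at most $\Delta+u$.
\begin{itemize}
\item If $\Delta>\epsilon$, then $u\ge A^{-30}\Delta$. The gaps add up to at most $2A^{30}un\le16A^{60}L/\epsilon$.
\item If $\Delta\le\epsilon$, they add up to at most $n\epsilon+\sqrt{8Ln}\le2n\epsilon+2L/\epsilon$. This includes the case $u=0$.
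\end{itemize}
There are at most $A^{24}$ tests, and after halting the copy plays an $\epsilon$-optimal arm. Using \eqref{eq:conc} again, with $\sqrt{Ln}\le n\epsilon+L/\epsilon$, we obtain
\begin{equation}\label{eq:good}
n\mu^\star-\sum_{l=1}^nX_l\le3n\epsilon+\frac{17A^{84}L}\epsilon\le3n\epsilon+\sqrt T\qquad\text{for all }n\le T .
\end{equation}

\noindent\underline{All copies.}
We may generate in advance an independent run of length $T$ for each copy, and let SSS read these runs. Except with probability $1/T$, at least one copy satisfies \eqref{eq:good}. Its index is then always at least $\mu^\star-3\epsilon$, and hence so is the index of the selected copy. Applying this in the last round in which copy $i$ is selected gives, at the end,
\[
n_i\mu^\star-r_i\le3n_i\epsilon+\sqrt T+1 .
\]
There are $M\le\lceil\log_2T\rceil^2$ copies. Summing over them and taking expectations yields $R(T)\le3T\epsilon+M(\sqrt T+1)+1$. \ep

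\subsection{Proof of Corollary \ref{cor:convex}}

We may assume that $2\epsilon<\mu^\star$ and that $H=H(\epsilon)$ is finite. Let $\gamma$ be the law of $G$ and $\varphi$ the standard Gaussian density, so that $\nu_1(K)=\int_0^\infty2\varphi(t)\gamma(tK)\,dt$.

Let $K$ be convex and Borel. Since $(G_1+G_2)/2$ has the law of $G/\sqrt2$, we have $\gamma(\sqrt2K)\ge\gamma(K)^2$. Theorem~\ref{th:gaussfacts}(ii) then gives $\gamma(tK)\ge\gamma(K)^2$ for all $t\in[1,\sqrt2]$. Hence
\begin{equation}\label{eq:cg}
\nu_1(K)\ge\gamma(K)^2/7 .
\end{equation}

Put $K_s=\{\ell^{\,\xi}\le s\}$, $\delta=1/(2H)$ and $t_0=4\sqrt H$. Fix $s\ge2\epsilon$, and let $s'=(1-\xi\delta/(2t_0))s$. For $0<t\le t_0$, set $t'=(1-\delta)t+\delta\le t_0$. On $K_\epsilon$ we have $\ell\le s^{1/\xi}/2$. The convexity of $\ell$ and the inequality $(1-z)^\xi\le1-\xi z$ therefore give
\[
(1-\delta)\,tK_s+\delta K_\epsilon\subset t'K_{s'} .
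\]
Since $\gamma(K_\epsilon)\ge e^{-H}$, Theorem~\ref{th:gaussfacts}(ii) yields $\gamma(t'K_{s'})\ge e^{-1/2}\gamma(tK_s)$. Also $\varphi(t')\ge e^{-1/4}\varphi(t)$ and $dt'/dt\ge1/2$. The range $t>t_0$ contributes at most $e^{-8H}$ to $\nu_1(K_s)$, which is at most half of $\nu_1(K_s)$ by \eqref{eq:cg}. Integrating over $t\le t_0$ gives $\nu_1(K_{s'})\ge\nu_1(K_s)/9$.

For $s<\mu^\star$ we have $V(s)=\nu_1(K_s)$. For $s\ge\mu^\star$ we have $\gamma(K_s)\ge1/2$, so $V(s)=1\le28\,\nu_1(K_s)$ by \eqref{eq:cg}. In both cases $V(s')\ge V(s)/252$. Thus $\kappa_\mu(2\epsilon)\le\lceil252H^{3/2}/\xi\rceil$, and Theorem~\ref{th:main} applies. \ep

\subsection{Proof of Theorem \ref{th:flat}}

There is $s\in(0,1]$ such that $v=V(s)$ and $v'=V((1-1/\kappa)s)$ satisfy $v'<v/\kappa$. Let $h(p)=\inf\{a\ge0:V(a)\ge p\}$. Choose a continuous linear functional that is nondegenerate on $G$, and compose it with its distribution function under the prior. This gives a map $z:\XX\to(0,1)$ with uniform law, under which preimages of intervals are convex.

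For $i=0,\dots,\kappa-1$, let $b_i=iv/\kappa$ and
\[
p_i(z)=\begin{cases}v-z&\text{if }z<b_i,\\ z-b_i&\text{if }b_i\le z\le v,\\ z&\text{if }z>v,\end{cases}
\qquad\qquad\mu_i(x)=\mu^\star-h\big(p_i(z(x))\big).
\]
Each $p_i$ preserves the uniform law, and its sublevel sets are intervals. So $\mu_i$ is unimodal and has the same $\mu^\star$ and $V$ as $\mu$. The sets $J_i=\{x:b_i\le z(x)\le b_i+v'\}$ are disjoint. Outside $J_i$, the gap under $\mu_i$ is at least $s/2$.

Let $\bar\mu(x)=\mu^\star-h(\max(z(x),v))$. Then $|\mu_i-\bar\mu|\le s$ on $J_i$, and $|\mu_i-\bar\mu|\le s/\kappa$ elsewhere. All these means lie in $[1/4,3/4]$, where the Bernoulli divergence is at most $16/3$ times the squared difference of the means.

Take $T=\lfloor\kappa/(64s^2)\rfloor\ge1$. Under $\bar\mu$, some $J_i$ is played at most $T/\kappa$ times in expectation. By the chain rule, the divergence of the law of the history under $\bar\mu$ from its law under $\mu_i$ is at most
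\[
\tfrac{16}3\,Ts^2(\kappa^{-1}+\kappa^{-2})\le1/8 .
\]
By Pinsker's inequality, $J_i$ is played at most $T/\kappa+T/4\le T/2$ times in expectation under $\mu_i$. The regret under $\mu_i$ is thus at least $Ts/4$. Since $T\ge\kappa/(128s^2)$, this is at least $\sqrt{\kappa T}/46$. \ep

\subsection{Proof of Theorem \ref{th:gauss}}

We build a random reward from $k$ convex constraints, each of which removes half of the shell carrying the prior. The first constraint varies on the finest angular scale and the last on the coarsest. A constraint is visible only in directions that nearly satisfy all earlier ones. Escaping a constraint requires a move so large that the earlier ones must be solved again. The location of the best arms is visible only behind all $k$ constraints. Below, $T$ is large and $o(1)$ refers to $T\to\infty$.

\medskip\noindent\underline{Construction.}
Set
\[
k=\lceil200\log T\rceil,\qquad s_j=T^{4(k+1-j)},\qquad\lambda_j=s_1^{-2}T^{-4j},\qquad\tau=\lambda_{k+1}^2 .
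\]
Note that $1/\tau=\exp(O(\log^2T))$. Write an arm as $(y,x)\in\RR\times\RR^{d-1}$, where the last $d-1$ coordinates have been multiplied by $(1-3\tau/2)/\sqrt{d-1}$. Let $\hat x=x/|x|$, chosen arbitrarily if $x=0$.

Under $\nu_q$, the direction $\hat x$ is uniform and independent of $(y,|x|)$. The density of $y$ on $[-1,1]$ lies between two positive universal constants. Since $\min(d,q)\ge C\tau^{-3}$, Chebyshev's inequality shows that the \emph{shell} $\{1-2\tau\le|x|\le1-\tau\}$ has mass at least $1-\tau$.

Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes in $\RR^{d-1}$. The intensity of $\Pi_j$ is $(\log2)/\bar\Phi(s_j)$ times the standard Gaussian law. Define the convex functions
\[
\psi_j(x)=s_j\max_{u\in\Pi_j}(\ip ux-s_j)_+ ,
\]
with $\psi_j=0$ if $\Pi_j$ is empty. For $|x|\le1$,
\begin{equation}\label{eq:radial}
\psi_j(x)=\big(|x|\,\psi_j(\hat x)-(1-|x|)s_j^2\big)_+ .
\end{equation}
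The Gaussian hazard rate at $z>0$ is at most $z+1/z$. Hence, for a fixed direction $\hat x$ and $0\le v\le2$,
\begin{equation}\label{eq:intensity}
e^{-2v}\log2\le\EE\,\#\{u\in\Pi_j:\ip u{\hat x}>s_j+v/s_j\}\le\log2 .
\end{equation}

Independently, let $[-1,1]=I_0\supset I_1\supset\dots\supset I_k$ be closed intervals, each a uniformly chosen half of the previous one. Let $K_0=\RR^d$ and, for $1\le j\le k$,
\begin{align*}
K_j&=\{|y|\le1\}\cap\{|x|+\lambda_i\psi_i(x)\le1\text{ for all }i\le j\},\\
K_{k+j}&=K_k\cap\{|x|+\lambda_{k+1}\dist(y,I_j)\le1\},\\
K_{2k+1}&=K_k\cap\{y\in I_k\}.
\end{align*}
These sets are convex and decreasing. Set $\mu=1-(1-1/\kappa)^j$ on $K_j\setminus K_{j+1}$ for $0\le j\le2k$, and $\mu=1$ on $K_{2k+1}$. This function is unimodal.

\medskip\noindent\underline{The flatness index.}
For $j\le k$ and $v\in\{0,1/T\}$, let $Z_{j,v}$ be the uniform measure of the set of directions on which $\psi_1,\dots,\psi_j\le v$. By \eqref{eq:intensity}, $\EE Z_{j,v}=(1+o(1))2^{-j}$ uniformly in $j$.

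Two independent uniform directions have inner product at most $1/2$, except with probability $e^{-(d-1)/8}$. For such a pair, the intersection of the two half-spaces in \eqref{eq:intensity} has $\Pi_i$-intensity at most $\bar\Phi(2s_i/\sqrt3)/\bar\Phi(s_i)\le e^{-s_i^2/6}$. For any pair it has intensity at most $\log2$. The formula for Poisson void probabilities gives
\[
\frac{\EE Z_{j,v}^2}{(\EE Z_{j,v})^2}\le\exp\big(ke^{-s_k^2/6}\big)+2^ke^{-(d-1)/8}\le1+\frac1T .
\]
By Chebyshev's inequality, with probability $1-o(1)$, every $Z_{j,v}$ lies in $[2^{-j}/3,\,3\cdot2^{-j}]$.

On the shell, the constraint $|x|+\lambda_i\psi_i(x)\le1$ holds if $\psi_i(\hat x)=0$. Conversely, by \eqref{eq:radial}, it implies $\psi_i(\hat x)\le8\tau/\lambda_i\le1/T$. The constraint involving $I_j$ holds if $y\in I_j$, and it implies $\dist(y,I_j)\le2\lambda_{k+1}\le2^{-k}$. The mass outside the shell is at most $\tau=o(4^{-k})$. Consequently, with probability $1-o(1)$,
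\[
c\,2^{-j}\le\nu_q(K_j)\le C\,2^{-j}\qquad(0\le j\le2k+1).
\]
Each $V(s)$ equals some $\nu_q(K_j)$, and multiplying $s$ by $1-1/\kappa$ increases $j$ by at most one. Hence $\kappa_\mu\le\kappa$ on this event, provided $\kappa$ exceeds a universal constant.

\medskip\noindent\underline{Reduction to dimension $T$.}
Fix the internal randomness of the algorithm. Let $\bar\mu$ equal $\mu$ outside $K_k$, and equal $1-(1-1/\kappa)^{2k}$ on $K_k$. This function does not depend on the intervals $I_j$. Run the algorithm on $\bar\mu$ with noiseless rewards, and let $(y_n,x_n)$ be its arms.

By Gram--Schmidt, choose orthonormal vectors $e_1,\dots,e_T$ such that $e_n$ is determined by $x_1,\dots,x_n$ and $\hat x_n\in\operatorname{span}(e_1,\dots,e_n)$. Condition on the sizes of the processes and label their points. The rewards before round $n$, and hence $e_n$, depend only on the products $\ip u{e_i}$ with $i<n$. Given these, the products $\ip u{e_n}$ are independent standard Gaussians.

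It follows that the vectors $(\ip u{e_n})_{n\le T}$ form independent Poisson processes in $\RR^T$, with the same multiples of the standard Gaussian law as intensities. The coordinates of $x_n$ in the basis $(e_i)$ are functions of the earlier rewards. We can therefore analyse the run as if the $x_n$ and the $\Pi_j$ lay in $\RR^T$.

We have $\PP[\chi_T^2\ge z]\le(ez/T)^{T/2}e^{-z/2}$ for $z\ge T$, and $\bar\Phi(s)\ge e^{-s^2/2}/(5s)$ for $s\ge2$. So the mean number of $u\in\Pi_j$ with $|u|^2>s_j^2+T^2$ is at most
\[
5s_j(2s_j^2)^{T/2}e^{-T^2/2}\le e^{-T}.
\]
Condition on there being no such points, an event of probability $1-o(1)$. The processes remain independent and Poisson, with truncated intensities. They now have three properties.
\begin{itemize}
\item[(a)] $\psi_j\le T^2$ on the unit ball.
\item[(b)] $\psi_j(\hat x)$ depends only on the points of $\Pi_j$ within distance $T$ of $s_j\hat x$. Indeed, $\ip u{\hat x}>s_j$ implies $|u-s_j\hat x|^2\le T^2$.
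\item[(c)] If $\psi_j(\hat x)>2$ and $|\hat x-\hat x'|\le1/(2Ts_j)$, then $\psi_j(\hat x')>1$. Indeed, for the point $u$ attaining $\psi_j(\hat x)$,
\[
s_j\ip u{\hat x-\hat x'}=s_j\ip{u-s_j\hat x}{\hat x-\hat x'}+\tfrac12s_j^2|\hat x-\hat x'|^2<1 .
\]
\end{itemize}

\noindent\underline{What a play reveals.}
When $(y,x)$ is played, inspect $\psi_1(\hat x),\psi_2(\hat x),\dots$ in this order, and stop at the first value exceeding $1$. We claim that the inspected values determine $\bar\mu(y,x)$.

This is clear if $|x|>1$ or $|y|>1$. Otherwise, by \eqref{eq:radial}, each inspected value decides the corresponding constraint. It remains to treat the case where the inspection stops at $i$ and constraint $i$ holds. Let $\eta=1-|x|$. Then $\eta\ge\lambda_i(1-\eta-\eta s_i^2)$, so
\[
\eta\ge\lambda_i/2\ge T^2\lambda_{i+1}.
\]
By (a), all later constraints hold. This includes those involving the intervals, since $\dist(y,I_j)\le2$. The claim follows. The same argument shows that
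\begin{equation}\label{eq:agree}
\mu(y,x)=\bar\mu(y,x)\quad\text{unless}\quad y\in I_k\quad\text{or}\quad\psi_1(\hat x),\dots,\psi_k(\hat x)\le1 .
\end{equation}

\noindent\underline{No direction gets through.}
Let $Q_j$ be the list of played directions on which $\psi_1,\dots,\psi_j\le1$, with $Q_0$ the list of all played directions. For $j\ge1$, let $N_j$ be the largest number of directions in $Q_j$ with pairwise distances greater than $4T^2/s_j$. Set $N_0=T$.

Fix $j\ge1$. Call a member of $Q_{j-1}$ \emph{fresh} if its distance from every earlier member exceeds $2T/s_j$. Let $F$ be the number of fresh members, and $F'$ the number of those on which $\psi_j>2$.

The process $\Pi_j$ is inspected only at members of $Q_{j-1}$. By (b), a fresh member inspects a region disjoint from all regions inspected earlier. Given the past, $\Pi_j$ is still Poisson in that region. By \eqref{eq:intensity}, the conditional probability that $\psi_j>2$ is at least $1-\exp(-e^{-4}\log2+e^{-T})\ge1/100$. Thus $\EE F'\ge\EE F/100$.

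Every member of $Q_{j-1}$ is joined to a fresh member by fewer than $T$ steps of length at most $2T/s_j$. Two members at distance greater than $4T^2/s_j$ cannot be joined to the same one. Hence $N_j\le F$.

Now take $N_j$ separated directions in $Q_j$, together with the $F'$ fresh directions on which $\psi_j>2$. They all belong to $Q_{j-1}$. By (c), their pairwise distances exceed $1/(2Ts_j)$, which is at least $4T^2/s_{j-1}$ when $j\ge2$. So $N_j+F'\le N_{j-1}$.

These three inequalities give $\EE N_{j-1}\ge1.01\,\EE N_j$. Therefore
\[
\PP[Q_k\ne\emptyset]\le\EE N_k\le T\cdot1.01^{-k}=o(1).
\]

\noindent\underline{Conclusion.}
The run on $\bar\mu$ is independent of $I_k$, so some $y_n$ lies in $I_k$ with probability at most $2T2^{-k}=o(1)$. By \eqref{eq:agree}, the runs on $\mu$ and on $\bar\mu$ have the same arms and rewards with probability $1-o(1)$. In that case every play has gap at least $(1-1/\kappa)^{2k}\ge T^{-C/\kappa}$.

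With probability at least $1/2$ over $\mu$ and the randomness of the algorithm, this happens and $\kappa_\mu\le\kappa$. Hence some fixed $\mu$ with $\kappa_\mu\le\kappa$ has regret at least $\frac12T^{1-C/\kappa}$. \ep

\subsection{Technical results}\label{sec:tech}

\begin{lemma}\label{lem:chord}
Let $K^+\subset K\subset K^-\subset D$ be convex, with $\vol K>0$. Consider a chord step from an interior point $y$ of $K$, in a fixed direction $v\ne0$, in which exactly the points of $K$ pass.\\
(i) The new point is uniform on $(y+\RR v)\cap K$. In particular, the step preserves the uniform law on $K$.\\
(ii) If $y$ is uniform in $K$, the probability that some tested point lies in $K^-\setminus K^+$ is at most $\vol(K^-\setminus K^+)/\vol K$.\\
(iii) If $y$ is uniform in $K$, the probability of more than $n$ tests is at most $(3/4)^{n-1}\vol D/\vol K$.
\end{lemma}

\noindent\textbf{Proof.}
Let $I^+\subset I\subset I^-\subset J_0$ be the intersections of the line $y+\RR v$ with the four sets. The current segment always contains $I$. Suppose it extends beyond $I$ by lengths $a$ and $b$ on the two sides. Given a rejection, the new excess length has mean
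\[
a+b-\frac{a^2+b^2}{2(a+b)}\le\frac34(a+b).
\]
A rejection has probability at most $(a+b)/|I|$. So the first $n$ draws are all rejected with probability at most $(3/4)^{n-1}|J_0|/|I|$. In particular the step terminates, and the accepted point is uniform on $I$. This proves (i).

Until a draw falls in $I^-$, the current segment contains $I^-$. The first draw in $I^-$ is therefore uniform on $I^-$, and the step ends there if that draw lies in $I^+$. So the event in (ii) has conditional probability at most $(|I^-|-|I^+|)/|I|$.

If $y$ is uniform in $K$, its projection on $v^\perp$ has density $|I|/\vol K$. Integrating the two conditional bounds against this density gives (ii) and (iii). \ep

\medskip
The remaining statements are quoted from the literature. Hit-and-run is the walk that chooses a uniform direction and moves to a uniform point on the chord in that direction. Its law from an interior point is unchanged if the convex set is replaced by its closure.

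\begin{theorem}\label{th:convexfacts}
Let $K\subset\RR^n$ be a convex body.\\
(i) \cite{kls} If the uniform law on $K$ is centred with identity covariance, then $K$ contains the unit ball and lies in the centred ball of radius $n+1$.\\
(ii) \cite{lv} Suppose that $K$ contains a ball of radius $r$ and lies in a ball of radius $R$. Start hit-and-run at distance $b>0$ from the boundary, and let $0<\eta<1/2$. After at least $Cn^3(R/r)^2\log(R/(b\eta))$ steps, its law is within $\eta$ of uniform in total variation.
\end{theorem}

\begin{theorem}\label{th:gaussfacts}
Let $\gamma$ be a centred Gaussian measure on a separable Banach space.\\
(i) \cite{nelson,bogachev} Let $|\rho|\le1$, and let $(Y,Y')$ be $\rho$-correlated. That is, it has the law of $(Y,\rho Y+\sqrt{1-\rho^2}\,Y'')$, where $Y$ and $Y''$ are independent with law $\gamma$. Then $\EE[F(Y)F(Y')]\le\|F\|_{L^{1+|\rho|}(\gamma)}^2$ for every Borel function $F\ge0$.\\
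(ii) \cite{borell} If $B_0,B_1,B$ are Borel sets with $(1-\delta)B_0+\delta B_1\subset B$ and $0<\delta<1$, then $\gamma(B)\ge\gamma(B_0)^{1-\delta}\gamma(B_1)^\delta$.
\end{theorem}

\end{document}
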